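# A SHORT TREATMENT OF STRATEGIC EXPERIMENTATION WITH EXPONENTIAL BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keller, Rady and Cripps (2005) describe the Markov perfect equilibria of a game with identical exponential bandits and fully revealing breakthroughs. We give a short, self-contained proof of their main results, taking strategies to be left-continuous functions of the belief. After a change of variables, one differential equation governs all payoffs. It yields inefficiency, the unique symmetric equilibrium, the structure of the two-player equilibria in which players use one arm at a time and switch finitely often, and the comparisons of aggregate payoffs. For equilibria with infinitely many switches, a scalar recursion replaces the original invariant-manifold argument. The recursion also reaches the efficient cut-off belief, which the original construction only approaches.

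Keywords: Strategic Experimentation, Exponential Bandit, Markov Perfect Equilibrium, Turn-Taking.

## 1 Introduction

This article returns to the game of Keller, Rady and Cripps (2005), henceforth KRC. Several players divide their effort between a safe arm and a risky arm of common but unknown quality. Actions and outcomes are public, and a single success shows the risky arm to be good. Each player would therefore like somebody else to pay for the trials.

KRC's main result is an account of the Markov perfect equilibria of this game, stated in six parts: Propositions 4.1, 5.1 and 6.1–6.4 of the April 2004 version. We prove all six and keep their numbers. Strategies are left-continuous in the belief throughout, as they are in the equilibria KRC construct.

The results are as follows. Every equilibrium is inefficient. Exactly one is symmetric, and it gives up at the same belief as a single agent. So do all *simple* equilibria, where players use one arm at a time, provided they switch finitely often. These can be partially ranked by their cut-offs, and for two players their structure is explicit. Simple equilibria have a higher aggregate payoff than the symmetric one wherever the latter uses both arms. With infinitely many switches, experimentation can end at any belief between the efficient and the single-agent cut-off.

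The largest simplification concerns the last result. KRC hold each player to the safe payoff at the start of her turn. This produces an $N$-dimensional nonlinear difference equation, which they treat by linearization and invariant-manifold theory. Equilibrium requires only an inequality, however. We let each turn cost as much as the average surplus that remains after it, and the inequality then takes one line. The rule works on the whole range below the single-agent cut-off. It also works when the limit is the efficient cut-off itself, a case that KRC exclude and that we have not found elsewhere.

The other parts become shorter too. One lemma on the last player to experiment gives inefficiency and the stopping belief of the symmetric and finite-switching equilibria, without any comparison to cooperative value functions. One derivative replaces KRC's two lemmas on the shapes of payoff functions. The comparison with the symmetric equilibrium, originally a sign analysis of closed-form solutions, reduces to the inequality between the logarithmic and arithmetic means.

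The closest work is of course KRC, who build on Bolton and Harris (1999). The statements, the best-response diagonals, the idea of looking at the last experimenter and the use of turns in rotation are theirs. Left-continuous strategies are used by Keller and Rady (2010). Likelihood ratios and integration by parts are familiar tools in this literature; see Bonatti and Hörner (2011) and the survey by Hörner and Skrzypacz (2017). Section 3 uses the most-rapid-approach argument of Spence and Starrett (1975). Shrinking contributions sustain cooperation in Marx and Matthews (2000) and Lockwood and Thomas (2002). Hörner, Klein and Rady (2022) point out that infinite switching has no counterpart in discrete time, and our results concern continuous time only.

Section 2 sets out the model and Section 3 the efficient benchmark. Section 4 contains three lemmas, which Sections 5 and 6 apply to symmetric and asymmetric equilibria. Section 7 concludes. The Appendix converts our formulas into KRC's notation.

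## 2 Exponential Bandits

There are $N\ge2$ players with discount rate $r>0$. At each instant, player $n$ puts a fraction $k_n\in[0,1]$ of her resource on the risky arm $R$ and the rest on the safe arm $S$, which pays her the flow $(1-k_n)s$. The risky arms are either all bad, and pay nothing, or all good. Good arms pay lump-sums independently at the rates $\lambda k_n$, for an expected flow of $k_ng$, where $g>s>0$. After the first lump-sum, everybody uses $R$ forever. Until then, $p\in(0,1)$ denotes the common belief that the arms are good.

Let $u_n$ be player $n$'s expected discounted payoff in per-period units. We measure time in units of $1/r$ and set
$$\mu=\frac r\lambda,\qquad x=\frac{(g-s)p}{s(1-p)},\qquad c(x)=1-x,\qquad w_n=\frac{u_n-s}{s(1-p)}.$$
The *state* $x\in(0,\infty)$ increases with $p$ and equals 1 at the myopic cut-off $p^m=s/g$. The function $c$ is the opportunity cost $s-gp$ on the same scale as $w_n$. We call $w_n$ the payoff from now on.

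Write $K=\sum_nk_n$ and $K_{\neg n}=K-k_n$. By Bayes' rule, in the absence of a breakthrough,
$$\dot x=-Kx/\mu.\tag{1}$$
If the arms are good, the probability of no breakthrough by time $t$ is $x_t/x_0$. Player $n$'s expected flow in excess of $s$ is therefore
$$p_0(g-s)\Big[1-\frac{x_t}{x_0}+k_{n,t}\frac{x_t}{x_0}\Big]-(1-p_0)s\,k_{n,t}=s(1-p_0)\big[x_0-x_t-k_{n,t}c(x_t)\big].$$
Integrating the term $x_0-x_t$ by parts gives
$$w_n(x_0)=\int_0^\infty e^{-t}\big[K_tx_t/\mu-k_{n,t}\,c(x_t)\big]\,dt.\tag{2}$$

A *strategy* is a left-continuous function $k_n:(0,\infty)\to[0,1]$. Under a profile of strategies, the state needs the time $\int_x^{x_0}\mu\,dy/(yK(y))$ to fall from $x_0$ to $x$, and it stops if it reaches a zero of $K$. By left-continuity, it moves if and only if $K(x_0)>0$, and (1) holds for the right derivative in time. A *Markov perfect equilibrium* (MPE) is a profile in which each strategy maximizes its user's payoff from every state.

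We call $a=\lim_{t\to\infty}x_t$ the *terminal state*. It determines the amount of experimentation, since $\int_0^\infty K_t\,dt=\mu\ln(x_0/a)$. By (2), $w_n$ is locally bounded and $w_n(x_t)$ is continuous in $t$, so $w_n$ is continuous on $(a,x_0]$.

Primes denote left derivatives. We use freely that a continuous function whose left derivative has a constant sign is monotone.

## 3 The Cooperative Problem

For $j\ge1$, define
$$x_j^*=\frac{\mu}{\mu+j},\qquad W_j(x)=\frac\mu j\Big(\frac x{x_j^*}-1-\ln\frac x{x_j^*}\Big),$$
so that
$$xW_j'=x-\mu c/j=\frac\mu j\Big(\frac{x}{x_j^*}-1\Big).\tag{3}$$
Thus $W_j$ strictly decreases up to $x_j^*$, where it vanishes, and strictly increases thereafter.

**Proposition 3.1 (Cooperative solution)** *The unique path that maximizes the average payoff has $K=N$ above $x_N^*$ and $K=0$ elsewhere.*

Proof: By (1) and (3), the average of the brackets in (2) is $K(x/\mu-c/N)=-\frac d{dt}W_N(x_t)$. The average payoff is therefore $W_N(x_0)-\int_0^\infty e^{-t}W_N(x_t)\,dt$. The stated path, and no other, minimizes $W_N(x_t)$ for every $t$. *Q.E.D.*

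The same argument shows that $x_1^*$ is the single-agent cut-off.

## 4 The Strategic Problem

### Best responses

We work with the equation
$$xw_n'=x-\mu\,\frac{w_n+k_nc}{K}\tag{4}$$
and the best-response rule
$$k_n>0\ \Rightarrow\ w_n\ge K_{\neg n}c,\qquad\qquad k_n<1\ \Rightarrow\ w_n\le K_{\neg n}c.\tag{5}$$

**Lemma 4.1** *(i) In an MPE, (4) and (5) hold wherever $K>0$.*

*(ii) Suppose that a profile has $K=0$ on $(0,a]$ and $K>0$ above $a$, where $0<a\le x_1^*$. Suppose that there are locally Lipschitz functions $w_n$ which vanish on $(0,a]$ and satisfy (4) and (5) above $a$. Then the profile is an MPE with payoffs $w_n$.*

Proof: (i) Fix $x$ with $K(x)>0$, and $\kappa\in[0,1]$ with $K_{\neg n}(x)+\kappa>0$. Let player $n$ use $\kappa$ on $(x-\epsilon,x]$ and $k_n$ elsewhere. The state crosses this interval in time $\mu\epsilon/[x(K_{\neg n}+\kappa)]+o(\epsilon)$. By (2), her payoff from $x$ is
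$$w_n(x-\epsilon)+\epsilon\Big[1-\frac\mu x\cdot\frac{w_n(x-\epsilon)+\kappa c}{K_{\neg n}+\kappa}\Big]+o(\epsilon).$$
With $\kappa=k_n(x)$, the same expansion holds for $w_n(x)$. Hence $w_n(x-\epsilon)\to w_n(x)$, and (4) follows. In equilibrium, $k_n(x)$ must moreover minimize
$$\frac{w_n+\kappa c}{K_{\neg n}+\kappa}=c+\frac{w_n-K_{\neg n}c}{K_{\neg n}+\kappa},$$
which gives (5).

(ii) Let $b=x(1-w_n')/\mu$. Above $a$, (4) reads $w_n=Kb-k_nc$, so $K(b-c)=w_n-K_{\neg n}c$. By (5), $k_n$ then maximizes $\kappa(b-c)$ over $\kappa\in[0,1]$. On $(0,a]$ we have $b=x/\mu\le c$ and $K=w_n=0$. At every state, therefore,
$$w_n\ge(K_{\neg n}+\kappa)b-\kappa c\quad\text{for all }\kappa\in[0,1],$$
with equality at $\kappa=k_n$. If player $n$ chooses actions $\kappa_t$ and $K_t$ is the resulting total, it follows that
$$-\frac d{dt}\big[e^{-t}w_n(x_t)\big]=e^{-t}\big[w_n-K_tb+K_tx_t/\mu\big]\ge e^{-t}\big[K_tx_t/\mu-\kappa_tc\big].$$
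Integrating shows that her payoff is at most $w_n(x_0)$, with equality if she follows $k_n$. *Q.E.D.*

### The last experimenter

**Lemma 4.2** *In an MPE, payoffs are non-negative, and they are positive above $x_1^*$. Every terminal state satisfies $a\le x_1^*$. If $a<x_0$, then all payoffs tend to 0 as $x\downarrow a$. If, in addition, some player has $k_n>0$ throughout an interval $(a,a+\epsilon)$, then $a=x_1^*$.*

Proof: A player who uses $R$ exactly above $x_1^*$ makes the bracket in (2) at least $(x_t/x_1^*-1)^+$. Under any profile, the bracket is at most $(1+\mu)K_tx_t/\mu=-(1+\mu)\dot x_t$. For $x$ on the equilibrium path, therefore,
$$\int_0^\infty e^{-t}\big(xe^{-Nt/\mu}/x_1^*-1\big)^+dt\ \le\ w_n(x)\ \le\ (1+\mu)(x-a).$$
The lower bound is non-decreasing in $x$ and positive above $x_1^*$, while the upper bound tends to 0 along the path. This proves all claims but the last.

Where $k_n>0$, (5) gives $w_n+k_nc\ge Kc$, so $w_n'\le W_1'$ by (3) and (4). If $a<x_1^*$, this makes $w_n$ negative just above $a$, which is impossible. *Q.E.D.*

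### Crossing the diagonals

Following KRC, we call the line $w=jc(x)$ the *diagonal* $\mathcal D_j$, for $j=0,\dots,N-1$.

**Lemma 4.3** *Let $w_n$ be a continuous solution of (4) on an interval in $[x_1^*,\infty)$ where $K\ge1$ is piecewise constant. If $w_n\ge jc$ at one state, then $w_n>jc$ at all higher states in the interval.*

Proof: On each piece, (4) gives
$$\big[x^{\mu/K}(w_n-jc)\big]'=x^{\mu/K-1}\big[(j+1)x-\mu c\,(j+k_n)/K\big].$$
This is positive above $x_1^*$, because $x>\mu c$ there and $0\le(j+k_n)/K\le j+1$. *Q.E.D.*

In particular, a solution that is non-negative at $x_1^*$ is positive at $x=1$, where all diagonals vanish. It crosses each diagonal that it starts below exactly once, and does so before $x=1$.

### Inefficiency

**Proposition 4.1 (Inefficiency)** *Every MPE is inefficient from every state above $x_N^*$, and has $K=0$ on $(0,x_N^*]$.*

Proof: On the efficient path, every player uses $R$ down to the terminal state $x_N^*<x_1^*$. Lemma 4.2 rules this out. At or below $x_N^*$, any movement of the state makes the average payoff negative by Proposition 3.1, and Lemma 4.2 rules this out too. *Q.E.D.*

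## 5 Symmetric Equilibrium

On $[x_1^*,1]$, the function $W_1$ rises from 0 and $(N-1)c$ falls to 0. Let $x_N^\dagger\in(x_1^*,1)$ be the state where they meet.

**Proposition 5.1 (Symmetric equilibrium)** *There is exactly one symmetric MPE. Its common strategy $k$ and payoff $w$ are*
$$\begin{array}{lll}
k=0, & w=0 & \text{on }(0,x_1^*],\\[2pt]
k=W_1/[(N-1)c], & w=W_1 & \text{on }(x_1^*,x_N^\dagger],\\[2pt]
k=1, & w=Nc(x_N^\dagger)\,(x_N^\dagger/x)^{\mu/N}-c(x) & \text{on }(x_N^\dagger,\infty).
\end{array}$$

Proof: The function $w$ is locally Lipschitz and solves (4) above $x_1^*$. Rule (5) holds with equality on the middle interval, and by Lemma 4.3 on the last. So Lemma 4.1(ii) applies.

Now take any symmetric MPE. Whenever the state moves, all players have $k>0$, so by Lemma 4.2 every moving path has terminal state $x_1^*$. Hence $k=0$ on $(0,x_1^*]$. By the same lemma, $k>0$ and $w>0$ above $x_1^*$, and $w$ is continuous at $x_1^*$. Above $x_1^*$, rule (5) forces $k=w/[(N-1)c]$ if $w<(N-1)c$, and $k=1$ otherwise. Equation (4) becomes
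$$xw'=x-\mu\max\{c,\ (w+c)/N\},\qquad w(x_1^*)=0.$$
The right-hand side is continuous, and Lipschitz in $w$. This determines $w$, and hence $k$. *Q.E.D.*

## 6 Asymmetric Equilibria

A profile is *simple* if every $k_n$ takes values in $\{0,1\}$. For such a profile, (5) says that experimenters are on or above $\mathcal D_{K-1}$ and free-riders are on or below $\mathcal D_K$.

If $K=1$ on $(a,x]$ and $w_n(a)=0$, then (4) integrates to
$$x^\mu w_n(x)=B(x)-\int_a^xk_n\,dC,\qquad B(x)=\int_a^xy^\mu\,dy,\quad C(x)=\int_a^x\mu y^{\mu-1}c(y)\,dy.\tag{6}$$
Everybody receives the benefit $B$, and the cost $C$ is divided according to who experiments.

### 6.1 Finitely many switches

In a simple MPE with finitely many switches, actions are constant just above any terminal state. By Lemma 4.2, then, $K=0$ on $(0,x_1^*]$ and $K\ge1$ above $x_1^*$, and payoffs are continuous and vanish at $x_1^*$. Lemma 4.3 thus applies on $[x_1^*,\infty)$.

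We begin with two players. Take $a=x_1^*$ in (6), and put
$$\Phi=x^\mu c,\qquad H=B-\Phi.$$
Since $\Phi'=C'-B'=-x^\mu W_1'$, the function $\Phi$ strictly decreases on $[x_1^*,1]$, and $H$ strictly increases there.

**Proposition 6.1 (Finite number of switches)** *Let $N=2$. The equations*
$$H(\hat x_s)=0,\qquad H(\hat x_2)=2\Phi(\hat x_s)-\Phi(x_1^*)\tag{7}$$
*determine states $x_1^*<\hat x_s<\hat x_2<1$. There is a simple MPE in which nobody experiments on $(0,x_1^*]$, only player 1 on $(x_1^*,\hat x_s]$, only player 2 on $(\hat x_s,\hat x_2]$, and both above $\hat x_2$.*

*In every simple MPE with finitely many switches, nobody experiments on $(0,x_1^*]$, and there are states $\hat x_s\le\bar x_s\le\bar x_2\le\hat x_2$ with the following properties.*

- *On $(x_1^*,\bar x_s]$, both payoffs are positive and weakly below $\mathcal D_1$, and exactly one player experiments. The roles are exchanged at one or more points of this interval.*
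- *On $(\bar x_s,\bar x_2]$, one player is above $\mathcal D_1$ and experiments. The other has a positive payoff weakly below $\mathcal D_1$ and free-rides.*
- *Above $\bar x_2$, both are above $\mathcal D_1$ and experiment.*

Proof: Take a simple MPE with finitely many switches. By Lemma 4.3, each payoff crosses $\mathcal D_1$ once: the leader's at $\bar x_s$ and the laggard's at $\bar x_2\ge\bar x_s$. Rule (5) and left-continuity now give the stated actions.

At $\bar x_s$ the leader has $x^\mu w=\Phi$. By (6), $H(\bar x_s)$ is then her share of the cost $C(\bar x_s)$, so $H(\bar x_s)\ge0$. Summing (6) over the players gives
$$x^\mu(w_1+w_2)=2B-C=H+\Phi(x_1^*).$$
So at $\bar x_s$ the laggard has $x^\mu(w-c)=H(\bar x_s)+\Phi(x_1^*)-2\Phi(\bar x_s)$. While he free-rides, $x^\mu(w-c)$ has derivative $H'$, and it vanishes at $\bar x_2$. Therefore
$$H(\bar x_2)=2\Phi(\bar x_s)-\Phi(x_1^*).$$
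Since $H$ increases and $\Phi$ decreases, $\bar x_s\ge\hat x_s$ and $\bar x_2\le\hat x_2$.

Suppose that no exchange of roles occurs below $\bar x_s$. By (6), the experimenter then has the strictly lower payoff and is the laggard. So $H(\bar x_s)=0$, $\bar x_s<\bar x_2$, and the roles are exchanged at $\bar x_s$.

For existence, solve (4) upwards from zero payoffs at $x_1^*$. Let player 1 experiment until $w_2$ reaches $\mathcal D_1$, then player 2 until $w_1$ does, and then both. Lemma 4.3 gives (5), so this is an MPE by Lemma 4.1(ii). It falls under the preceding paragraph, so its switch-points solve (7). *Q.E.D.*

#### The $N$-player case

**Lemma 6.1** *Every simple MPE with finitely many switches has cut-offs $x_1^*=\bar x_1<\bar x_2\le\dots\le\bar x_N<1$ such that $K(x)$ is the number of cut-offs strictly below $x$. There is no MPE in which each player uses $R$ above some threshold and $S$ otherwise.*

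Proof: By (5), $K=1$ just above $x_1^*$, where all payoffs are below $\mathcal D_1$. Likewise $K=N$ near and above $x=1$, where all are above $\mathcal D_{N-1}$. If $j\ge1$ players experiment at some state, Lemma 4.3 puts them strictly above $\mathcal D_{j-1}$ at every higher state $y$. Were $K(y)\le j-1$, one of them would be free-riding at $y$ with $0<w_n\le K(y)c$, a contradiction. So $K$ is non-decreasing.

If all players used thresholds, one player would experiment alone on $(x_1^*,\bar x_2]$. By (6) and (5), her payoff at $\bar x_2$ would be strictly below a free-rider's, and hence below $\mathcal D_1$. Just above $\bar x_2$ she would be one of at least two experimenters, contrary to (5). *Q.E.D.*

**Lemma 6.2** *For any non-negative values $w_n(x_1^*)$, there is a simple profile on $(x_1^*,\infty)$, with $K\ge1$ and finitely many switches, for which the continuous solutions of (4) with these initial values satisfy (5).*

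Proof: We move upwards in stages. At the start of a stage, let $K$ be the largest $j$ such that at least $j$ players have $w_n\ge(j-1)c$. Assign $R$ to the $K$ players with the highest payoffs. By the maximality of $K$, all others have $w_n<Kc$.

Keep this assignment until a free-rider reaches $\mathcal D_K$, or forever if $K=N$. By Lemma 4.3, payoffs stay non-negative, (5) holds throughout the stage, and a stage with $K<N$ ends before $x=1$. Each such stage ends with a player crossing one of $\mathcal D_1,\dots,\mathcal D_{N-1}$, which happens at most $N(N-1)$ times in all. *Q.E.D.*

With zero initial values, Lemmas 6.2 and 4.1(ii) give a simple MPE with finitely many switches for every $N$.

#### Welfare results

By (4), the average payoff $\bar w$ in an MPE satisfies
$$x\bar w'=x-\mu\bar w/K-\mu c/N\tag{8}$$
wherever $K>0$.

**Proposition 6.2 (Welfare ranking)** *Take two simple MPE with finitely many switches whose cut-offs satisfy $\bar x_j\le\tilde x_j$ for all $j$. The first has a weakly higher average payoff at every state, and a strictly higher one above any $\bar x_j$ with $\bar x_j<\tilde x_j$.*

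Proof: Mark the second equilibrium with a tilde, and let $D=\bar w-\tilde w$. Then $D=0$ on $(0,x_1^*]$, and above $x_1^*$ equation (8) gives
$$xD'+\mu D/K=\mu\tilde w\,(1/\tilde K-1/K).$$
The right-hand side is non-negative, and it is positive on $(\bar x_j,\tilde x_j]$. Multiplying by the integrating factor proves both claims. *Q.E.D.*

**Proposition 6.3 (Welfare comparison with symmetric MPE)** *In every simple MPE, with finitely or infinitely many switches,*
$$\bar w>W_1+\frac\mu2\,c\,\ln\frac x{x_1^*}\qquad\text{on }(x_1^*,1].$$
*In particular, $\bar w$ strictly exceeds the payoff of the symmetric MPE on $(x_1^*,x_N^\dagger]$.*

Proof: On $(x_1^*,1]$ we have $K\ge1$ and $\bar w\ge0$ by Lemma 4.2. As $c\ge0$ and $N\ge2$, (8) gives
$$x\bar w'+\mu\bar w\ge x-\mu c/2.$$
Let $L$ be the claimed lower bound, and put $z=x/x_1^*$. Using $xW_1'=x-\mu c=\mu(z-1)$ and $W_1=\mu(z-1-\ln z)$, we find
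$$xL'+\mu L=x-\mu c/2-\frac{\mu^2}2\big[(z+1)\ln z-2(z-1)\big].$$
The bracket is positive for $z>1$, because it vanishes at 1 and has derivative $\ln z+1/z-1>0$. So $x^\mu(\bar w-L)$ strictly increases. Its limit at $x_1^*$ is non-negative, since $L(x_1^*)=0$. *Q.E.D.*

### 6.2 Infinitely many switches

Below $x_1^*$, an experimenter loses during her own turn and must be repaid by the turns that follow. It is enough to make the turns cheap relative to the remaining surplus.

**Proposition 6.4 (Infinite number of switches)** *For every $a\in[x_N^*,x_1^*)$, there is a simple MPE with $K=0$ on $(0,a]$ and $K\ge1$ above $a$. More precisely, there are states $x_1^*=x_1^\ddagger>x_2^\ddagger>\cdots$ converging to $a$ such that player $n$ experiments alone on $(x_{i+1}^\ddagger,x_i^\ddagger]$ whenever $i\equiv n\pmod N$.*

Proof: Take $B$ and $C$ from (6), and let $G=B-C/N$. Both $C$ and $G$ vanish at $a$ and strictly increase on $[a,x_1^*]$, the latter because $G'=x^\mu W_N'$ and $a\ge x_N^*$. Starting from $x_1^\ddagger=x_1^*$, we can therefore define $x_{i+1}^\ddagger$ as the unique point of $(a,x_i^\ddagger)$ with
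$$C(x_i^\ddagger)-C(x_{i+1}^\ddagger)=G(x_{i+1}^\ddagger).\tag{9}$$
The sequence decreases to a zero of $G$, which must be $a$. Let $\delta_i$ be the common value of the two sides of (9). It is the cost of turn $i$, and it decreases in $i$.

Assign the turns as stated, and define $w_n$ on $[a,x_1^*]$ by (6). Fix $x\in(x_{i+1}^\ddagger,x_i^\ddagger]$. Each player takes every $N$th turn and the costs decrease, so
$$\int_a^xk_n\,dC\ \le\ \delta_i+\delta_{i+N}+\delta_{i+2N}+\cdots\ \le\ \delta_i+\frac1N\sum_{j>i}\delta_j\ =\ G(x_{i+1}^\ddagger)+\frac{C(x_{i+1}^\ddagger)}N\ =\ B(x_{i+1}^\ddagger)\ <\ B(x).$$
Hence $w_n(x)>0$. Also $w_n(x)\le x^{-\mu}B(x)<x/\mu\le c(x)$. All payoffs thus lie between $\mathcal D_0$ and $\mathcal D_1$, which gives (5) with $K=1$.

Extend the profile above $x_1^*$ by Lemma 6.2, and apply Lemma 4.1(ii). *Q.E.D.*

## 7 Concluding Remarks

From any state above $x_1^*$, the terminal states of Markov perfect equilibria are exactly the points of $[x_N^*,x_1^*]$. Lemma 4.2 and Proposition 4.1 exclude all others, and Propositions 5.1 and 6.4 attain these. The efficient amount of experimentation can therefore be carried out in equilibrium, though never at the efficient speed.

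The argument relies on breakthroughs being fully revealing, which makes (2) a deterministic control problem. It does not cover the inconclusive news of Keller and Rady (2010).

## Appendix

KRC write their formulas in terms of $\Omega(p)=(1-p)/p$. The conversion is $x=\Omega(p^m)/\Omega(p)$ and $u=s+s(1-p)w$. The state $x_N^*$ corresponds to the belief
$$p_N^*=\frac{\mu s}{(\mu+N)(g-s)+\mu s}.$$

For Proposition 5.1, note that $x/x_1^*-1=\Omega(p_1^*)\big[(1-p)^{-1}-(1-p_1^*)^{-1}\big]$. The payoff $W_1$ therefore becomes
$$W^\dagger(p)=s+\mu s\Big[\Omega(p_1^*)\Big(1-\frac{1-p}{1-p_1^*}\Big)-(1-p)\ln\frac{\Omega(p_1^*)}{\Omega(p)}\Big].$$
Dividing $(N-1)c=W_1$ by $\Omega(p^m)$, and using $\mu/\Omega(p^m)=(\mu+1)/\Omega(p_1^*)$, gives KRC's equation for $p_N^\dagger$.

For Proposition 6.1, multiply the first equation in (7) by $-(\mu+1)\hat x_s^{-\mu-1}$ to get
$$(x_1^*/\hat x_s)^{\mu+1}+(\mu+1)(1/\hat x_s-1)-1=0.$$
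In the second, substitute $\Phi(x_1^*)=(x_1^*)^{\mu+1}/\mu$, eliminate $x_1^*$ by means of the first, and multiply by $-(\mu+1)\hat x_2^{-\mu-1}$. This gives
$$\Big\{\frac{(\mu+1)(2\mu+1)}{\mu\,\hat x_s}-\frac{\mu^2+(\mu+1)(\mu+2)}\mu\Big\}\Big(\frac{\hat x_s}{\hat x_2}\Big)^{\mu+1}+(\mu+1)\Big(\frac1{\hat x_2}-1\Big)-1=0.$$
These are KRC's equations for $\hat p_s$ and $\hat p_2$.

## References

Bolton, P. and C. Harris (1999): "Strategic Experimentation," *Econometrica*, **67**, 349–374.

Bonatti, A. and J. Hörner (2011): "Collaborating," *American Economic Review*, **101**, 632–663.

Hörner, J., N. Klein and S. Rady (2022): "Overcoming Free-Riding in Bandit Games," *Review of Economic Studies*, **89**, 1948–1992.

Hörner, J. and A. Skrzypacz (2017): "Learning, Experimentation, and Information Design," in *Advances in Economics and Econometrics: Eleventh World Congress*. Cambridge: Cambridge University Press.

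Keller, G. and S. Rady (2010): "Strategic Experimentation with Poisson Bandits," *Theoretical Economics*, **5**, 275–311.

Keller, G., S. Rady and M. Cripps (2005): "Strategic Experimentation with Exponential Bandits," *Econometrica*, **73**, 39–68. Proposition numbers refer to the version of April 2004.

Lockwood, B. and J.P. Thomas (2002): "Gradualism and Irreversibility," *Review of Economic Studies*, **69**, 339–356.

Marx, L. and S. Matthews (2000): "Dynamic Voluntary Contribution to a Public Project," *Review of Economic Studies*, **67**, 327–358.

Spence, M. and D. Starrett (1975): "Most Rapid Approach Paths in Accumulation Problems," *International Economic Review*, **16**, 388–403.
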